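# Algorithmic Teaching with One Example per Phase

Claude

*Autonomous unpublished manuscript*

*"Little strokes fell great oaks."*

from Poor Richard's Almanack

**Abstract**

Shinohara and Miyano showed that, under natural conditions, a consistent learner learns to solve a problem in polynomial time if it is allowed to read gradually longer examples. We give a short proof that uses no lemmas and looks only at the first example of each phase of teaching. It also shows that one fixed schedule serves every learner and distribution covered by their theorem.

## 1. Introduction

In Valiant's model [Val84], a learner infers a concept from random examples. The model was carried over to problem solving in [NT88] and [Nat89], where an example is an instance together with a solution. Shinohara and Miyano [SM89] studied this setting from the teacher's side. For later work on teaching, see [SM91] and the survey [BZ09].

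The main result of [SM89], Theorem 2 there, concerns a *crescendo algorithm*. In its $i$th phase, this algorithm reads at most $v(i)$ symbols of each example and $g(i)$ symbols in all. The theorem says that suitable polynomials $v$ and $g$ lead to learning in polynomial time.

The original proof, the only one we know of, makes each phase a complete course of learning. From two lemmas it derives a sample bound, and then a time bound, for auxiliary learners with a fixed length limit. It next builds the schedule

$$v(i)=s(f(2i)),\qquad g(i)=v(i)\cdot 2i\,\bigl(d(f(2i))+\log i\bigr)$$

from the polynomials $s,f,d$ in the hypotheses, so that phase $i$ reaches error $1/i$ with confidence $1-1/i$. Finally, it matches a phase to the required error and confidence. The related theorem of Tadepalli and Natarajan [TN96, Theorem 1] takes the instance length, error and confidence as inputs, so applying it phase by phase would again require choosing these for each phase.

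Our observation is that no phase needs to achieve anything by itself. A consistent learner never forgets how to solve an example, so one example from each phase is enough. We can therefore take $v(i)=g(i)=i$. This removes the auxiliary learners, the construction of the schedule, the count of examples within a phase, and the guarantee for each phase. A single union bound remains.

That union bound is the Occam's razor argument of Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW87]. Giving up half of the permitted error in order to disregard long instances is taken from [SM89]. Both steps are carried out in full below. Teaching all consistent learners in the same way has also been studied, in a different model, by Juba and Williams [JW13]. Our contribution is the choice of examples across phases and the fixed schedule that it permits.

Sections 2 and 3 recall the definitions of [SM89]. Section 4 states and proves the theorem.

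## 2. Preliminary

**Definition 1.** A *problem* $D=(G,O)$ over a finite alphabet $\Sigma$ consists of a goal function $G:\Sigma^*\to\{0,1\}$ and a finite set $O$ of operations $\Sigma^*\to\Sigma^*$, all computable in polynomial time. A sequence $\sigma\in O^*$ is a *solution* of an instance $x\in\Sigma^*$ if $G(\sigma(x))=1$. The pair $\langle x,\sigma\rangle$ is then an *example*. A *sample* is a finite sequence of examples.

Write $X$ for the set of instances that have a solution. A *distribution for* $D$ is a probability distribution $P$ on $X$. A distribution $\hat P$ on examples is *associated* with $P$ if its marginal on instances is $P$. Each call of the oracle $EX^{\hat P}$ returns an example drawn from $\hat P$, independently of the past.

## 3. Learner

**Definition 2.** A *learner* is a pair $L=(K,Q)$. Its *knowledge* $K$ is a polynomial time machine that maps instances to sequences of operations. The oracle machine $Q$ starts from the code of $K$, reads examples, and outputs a succession of such machines. Its running time is polynomial in the number of symbols read. The *knowledge at time* $t$ is the latest machine output by then, or $K$ if there is none.

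A machine $H$ *succeeds* on $x$ if it outputs a solution of $x$, and *fails* otherwise. Put

$$\operatorname{err}(H)=P(\{x\in X\mid H\text{ fails on }x\}).$$

**Definition 3.** A learner *can learn* $D$ under $P$ with $EX^{\hat P}$ if some polynomial $p$ has the following property. Whenever $0<\varepsilon,\delta<1$ and $t\ge p(1/\varepsilon,1/\delta)$, the knowledge at time $t$ has error at most $\varepsilon$ with probability at least $1-\delta$.

Let $Q(\beta)$ be the knowledge after $Q$ has processed the sample $\beta$. Let $\mathcal K(Q)$ be the class of functions computed by the machines $Q(\beta)$, and let $\mathcal K_n(Q)$ be the class of their restrictions to strings of length at most $n$. We allow the empty sample. This adds at most one function and so does not affect the hypotheses below.

**Definition 4.** $Q$ is *consistent* if, for every sample $\beta$, the machine $Q(\beta)$ succeeds on each instance occurring in $\beta$.

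## 4. What to teach

The *crescendo algorithm* $Q[v,g]$ works as follows.

> **for** $i=1,2,3,\dots$ **do** (phase $i$)
>
> pass examples from the oracle to $Q$, allowing at most $v(i)$ symbols of each to be read, until $g(i)$ symbols have been read in this phase.

The description in [SM89] leaves some bookkeeping implicit. We read it in the following way, and treat other readings in Remark 2.

- Each phase opens with a new oracle call. An example cut off by the limit $v(i)$ or by the end of the phase is dropped. All other examples are *completed*.
- The phases form one run of $Q$. At any time the knowledge is $Q(\beta)$, where $\beta$ lists the examples completed so far.
- Since $Q$ and the bookkeeping take time polynomial in the number of symbols read, phase $j$ ends by time $c(g(1)+\dots+g(j))$ for some polynomial $c$. This is also how time is counted in [SM89].

**Definition 5.** $\hat P$ is *polynomially bounded* if, for some polynomial $s$, every example of positive probability satisfies $|\langle x,\sigma\rangle|\le s(|x|)$.

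**Definition 6.** $P$ is *polynomially decreasing* if, for some polynomial $f$ and all $0<\varepsilon<1$,

$$P(\{x\in X\mid |x|>f(1/\varepsilon)\})\le\varepsilon .$$

**Theorem 1.** *Consider a problem $D$, a learner $(K,Q)$ and a distribution $P$ for $D$, and a polynomially bounded $\hat P$ associated with $P$. Suppose that*

1. *$Q$ is consistent,*
2. *$|\mathcal K_n(Q)|\le 2^{d(n)}$ for some polynomial $d$ and all $n\ge1$, and*
3. *$P$ is polynomially decreasing.*

*Put $v(i)=g(i)=i$. Then $(K,Q[v,g])$ can learn $D$ under $P$ with $EX^{\hat P}$. Moreover, for $0<\varepsilon,\delta<1$ there is a time $T$, bounded by a polynomial in $1/\varepsilon$ and $\ln(1/\delta)$, such that with probability at least $1-\delta$ the knowledge has error at most $\varepsilon$ at all times $t\ge T$.*

**Remark 1.** The hypotheses are those of [SM89, Theorem 2], and the conclusion is stronger in three respects. The schedule is fixed in advance. One event covers all times $t\ge T$, including those in the middle of a phase. The time bound is polynomial in $\ln(1/\delta)$ rather than $1/\delta$.

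**Proof of Theorem 1.** By enlarging $c,d,f,s$, we may assume that their coefficients are positive integers. Given $\varepsilon$ and $\delta$, put

$$n=\lceil f(2/\varepsilon)\rceil,\qquad k=s(n),\qquad m=\Bigl\lceil \tfrac{2}{\varepsilon}\bigl(d(n)+\ln\tfrac1\delta\bigr)\Bigr\rceil .$$

The first $k+m$ phases read at most $(k+m)^2$ symbols. They therefore end by time $T=c((k+m)^2)$, which is bounded by a polynomial in $1/\varepsilon$ and $\ln(1/\delta)$.

For each $H\in\mathcal K(Q)$ with $\operatorname{err}(H)>\varepsilon$, form the set

$$F_H=\{x\in X\mid |x|\le n\text{ and }H\text{ fails on }x\}.$$

These sets do not depend on the run, and by (2) at most $2^{d(n)}$ of them are distinct. Each has probability greater than $\varepsilon/2$, because by (3) the instances longer than $n$ have probability at most $\varepsilon/2$.

Let $\langle x_i,\sigma_i\rangle$ be the example that opens phase $i$. It comes from a new oracle call, so $x_1,x_2,\dots$ are independent with distribution $P$. Hence the probability that some $F_H$ contains none of $x_{k+1},\dots,x_{k+m}$ is at most

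$$2^{d(n)}(1-\varepsilon/2)^m\le e^{\,d(n)-\varepsilon m/2}\le\delta .$$

Outside this event, suppose that the knowledge $H$ at some time $t\ge T$ has error greater than $\varepsilon$. Then $x_i\in F_H$ for some $i$ with $k<i\le k+m$. In particular $|x_i|\le n$, so

$$|\langle x_i,\sigma_i\rangle|\le s(n)=k<i=v(i)=g(i).$$

Since this example opened phase $i$, neither limit cut it off, and it was completed by time $T$. By (1), $H$ succeeds on $x_i$. This contradicts $x_i\in F_H$. □

**Remark 2.** The theorem of [SM89] follows by the same argument under three other readings of the crescendo algorithm.

(a) Suppose that a phase is prolonged to deal with the example in progress. Phase $i$ then reads at most $2i-1$ symbols. The first $k+m$ phases still read at most $(k+m)^2$, so the proof is unchanged.

(b) Suppose that a partly read example is carried into the next phase. It uses at most $i-1$ symbols of phase $i$, so that phase still makes a new oracle call. Let $\langle x_i,\sigma_i\rangle$ be the result of the first such call. If its length is less than $i$, it is completed by the end of phase $i+1$. Thus $T=c((k+m+1)^2)$ suffices.

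(c) Suppose that $Q$ restarts from $K$ in each phase and announces only the results of finished phases. Take $v(i)=i$ and $g(i)=i^2$, so that each of the first $i$ examples of phase $i$ is allowed $i$ symbols. For $i>k$, the argument above, applied to these examples, shows that the result of phase $i$ has error greater than $\varepsilon$ with probability at most $2^{d(n)}(1-\varepsilon/2)^i$. The sum over $i\ge k+m$ is at most $2\delta/\varepsilon$. It remains to replace $\delta$ by $\varepsilon\delta/2$ in the definition of $m$. Phase $k+m$ still ends in polynomial time.

## 5. Conclusion

The teaching theorem of Shinohara and Miyano follows from one union bound, applied to the examples that open the phases. The polynomials in its hypotheses determine how long learning takes, but the adviser does not need to know them. It is enough to allow one more symbol in each phase.
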